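# Near-Tight Revenue Guarantees for Itinerary-Based Nesting Control with Markovian Upsell

Claude

*Autonomous unpublished manuscript*

## Abstract

Airlines often divide seats among itineraries and protect high fares by static nested protection levels. Pun, Klabjan, Karaesmen and Shebalov showed that this control is asymptotically optimal for independent demands without upsell. We bound its loss at finite capacities. Upsell follows a Markov chain on the classes of an itinerary, and sales are booked by a fixed randomized rule into classes nested by virtual fares. The arrival order may depend on all first requests, but not on future upsell moves. Suppose every flight has at least $\kappa$ seats per itinerary and demands have dispersion at most $B$, a size-bias condition that allows positive correlation. Then the control earns at least $1-20\sqrt{B/\kappa}$ of the optimal revenue, on every network and for all fares. This order of loss is best possible for itinerary-based policies. When $B=1$, which covers Poisson demands and independent customers, and $\kappa\ge2$ is an integer, the worst-case ratio lies between $(1-1/\kappa)\gamma_\kappa$ and $\gamma_\kappa$, where $\gamma_\kappa$ is the $\kappa$-unit prophet constant. For $B=1$ without upsell, the classical Poisson protection levels are exactly max-min optimal among itinerary-based online policies.

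**Key words:** network revenue management, capacity nesting, customer upsell, dependent demand, prophet inequality

## 1 Introduction

An airline must decide, request by request, whether to sell a seat now or keep it for a passenger who may pay more. Itinerary-based nesting control is one of the oldest answers. Seats are divided among itineraries before sales begin, and fixed protection levels keep part of each share away from the cheaper classes. The control needs no clock and no re-optimization.

Pun et al. (2016, Proposition 4) justify it by a limit theorem. If demands are independent, there is no upsell, and scaled demands converge to their means, then the ratio of its revenue to the optimal revenue tends to one. The theorem gives no rate. Its authors also point out that the argument fails under dependence between demands, which upsell creates.

In this paper, we replace the limit by a bound that holds at finite capacity. It depends on two numbers: the number $\kappa$ of seats per itinerary on the tightest flight, and a dispersion parameter $B\ge1$ of the demands. It does not depend on the fares, the number of classes, or the shape of the network. Throughout, upsell is Markovian within each itinerary, and the arrival order may be adversarial as long as it does not anticipate upsell moves.

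Our contributions are the following.

1. We give static protection levels that earn at least $1-20\sqrt{B/\kappa}$ of the optimal revenue (Proposition 4). For integers $B$ dividing $\kappa$, no itinerary-based online policy guarantees more than $1-e^{-1}\sqrt{B/\kappa}$ (Proposition 5).
2. For $B=1$ and integer $\kappa\ge2$, we locate the worst-case ratio in $[(1-1/\kappa)\gamma_\kappa,\gamma_\kappa]$ and show that it is at least $1-1/\sqrt\kappa$ (Propositions 3 and 5). This determines the worst-case loss up to a factor $1+O(\kappa^{-1/2})$.
3. For $B=1$ without upsell, we determine the exact revenue that an itinerary-based online policy can guarantee from mean demands alone (Proposition 2).
4. We extend the limit theorem of Pun et al. to Markovian upsell and arbitrary dependence, keeping only their law of large numbers (Proposition 6).

Section 2 sets up the model, and Section 3 defines the control under upsell. Section 4 constructs the protection levels, Section 5 proves the guarantees, and Section 6 concludes. Longer proofs are in the appendix.

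### 1.1 Literature Review

Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) derive optimal protection levels for independent demands that arrive from low to high fares. Cooper and Gupta (2006) compare optimal revenues under stochastically ordered demands. Our comparison concerns one fixed policy, and it allows dependence between classes and any arrival order. That low-to-high is the worst order for nested limits is known from Lan et al. (2008). We include the short proof.

On networks, Cooper (2002) proves asymptotic optimality of partitioned allocations. Jasin and Kumar (2013) study the square-root loss of booking limits based on the deterministic linear program. Cao et al. (2022) prove asymptotic optimality of nested limits under a spiked logit model. These are scaling results for a fixed instance, whereas our bounds are uniform over instances. Dynamic policies can have bounded regret in stationary models (Bumpensanti and Wang, 2020; see arXiv:2612.29836 for logit choice). Those results do not concern static controls or adversarial orders.

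The closest uniform bounds are for one resource and independent customers. Alaei (2014) obtains $1-1/\sqrt{k+3}$ with $k$ units. The constants $\gamma_k$ appear in Wang et al. (2018), and Jiang et al. (2022) prove that they are tight against the linear programming bound. As Jiang et al. note, their scheme does not cover an order chosen after the values are known. Azar et al. (2014) obtain $1-O(k^{-1/2})$ against such orders by a rule that amounts to nested limits. Our system (7) is the Poisson form of Alaei's "magician", and parts (a), (b) and (d) of Lemma 4 are versions of arguments from this line of work. We add the comparison under dependence, and a convexity property that carries the constant to networks.

The upsell model is the Markov chain choice model of Blanchet et al. (2016), whose nested structure is studied by Feldman and Topaloglu (2017). Virtual fares go back to Fiig et al. (2010). Lemma 1 is a finite-state form of the representation of Bank and El Karoui (2004), and it is close to the virtual valuations of Ma (2023). Our dispersion condition comes from the size-bias couplings of Barbour et al. (1992). The moment bound in Lemma 3 follows the method of Arratia and Baxendale (2015).

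## 2 Overview of the Model

Let $F$ be the set of flights, with positive integer capacities $K_f$. Let $I$ be the set of itineraries, each using at least one flight, and let $I_f$ be those using $f$. The feasible allocations are
$$\mathcal I(\mathbf K)=\Big\{\mathbf y\in\mathbb Z_+^I:\ \sum_{i\in I_f}y_i\le K_f\text{ for }f\in F\Big\}.$$
The network has *at least $\kappa$ seats per itinerary* if $K_f\ge\kappa|I_f|$ for all $f$.

Itinerary $i$ has a finite set $C_i$ of classes with fares $r_{ic}>0$. The number of customers whose first request is $(i,c)$ is $D_{ic}$, with finite mean $\lambda_{ic}$. We drop $i$ when one itinerary is discussed.

A customer who finds class $c$ closed moves at once to class $c'$ of the same itinerary with probability $p_{cc'}$, where $\sum_{c'}p_{cc'}<1$. Otherwise she leaves. She continues until she leaves or reaches an open class, which she buys. Her *path* is the sequence of classes she would visit if all were closed. Given $\mathbf D$, paths are independent. This differs from the upsell model of Pun et al., in which a rejected customer makes one deferred attempt. Their limit theorem is for $p=0$, where the models agree.

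The next customer may be chosen by an adversary who knows $\mathbf D$ and the past, but not the paths of customers still to come. Without upsell, the order is thus an arbitrary function of the demands.

A policy offers each customer a set of classes, subject to capacity and without seeing her path. Let $v(\mathbf K)$ be the best expected revenue of any policy, even one that knows $\mathbf D$. It is at least the value of the usual dynamic program. A policy is *online* if it does not see future arrivals. It is *itinerary-based* if it fixes $\mathbf y\in\mathcal I(\mathbf K)$ in advance and sells at most $y_i$ seats on itinerary $i$.

For an itinerary with demand vector $\mathbf D$ and a class $c$ with $\lambda_c>0$, define $\mathbf D^{(c)}$ by
$$\mathbb P[\mathbf D^{(c)}=\mathbf d]=(d_c+1)\,\mathbb P[\mathbf D=\mathbf d+\mathbf e_c]/\lambda_c .$$
This is the demand of the other customers, as seen by a typical class-$c$ customer.

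**Assumption A($B$) (dispersion at most $B$).** For each itinerary and each such $c$, there is a coupling of $\mathbf D^{(c)}$ and $\mathbf D$ under which $\xi=\sum_l(D^{(c)}_l-D_l)^+$ satisfies $\mathbb E[e^{(1+\xi)/B}\mid\mathbf D]\le e$.

Here $B\ge1$, and $B=1$ means $\xi=0$. Nothing is assumed about dependence between itineraries. Three standard models satisfy the assumption.

- *Independent Poisson demands* have $B=1$, because $\mathbf D^{(c)}$ has the law of $\mathbf D$.
- *Independent groups.* Let $\mathbf D=\sum_t\mathbf X_t$, where the $\mathbf X_t$ are independent and each has at most $B$ customers, of any classes. Pick $t$ with probability proportional to $\mathbb EX_{tc}$ and replace $\mathbf X_t$ by $\mathbf X_t^{(c)}$. This gives $\mathbf D^{(c)}$ with $\xi\le B-1$. The model with at most one independent request per period has $B=1$.
- *A common market factor.* Let demands be independent Poisson given a gamma factor with mean one and shape $\alpha$. Size-biasing adds an independent exponential variable of mean $1/\alpha$ to the factor. So $\xi$ is geometric with mean $\mu=\sum_c\lambda_c/\alpha$ and independent of $\mathbf D$. Then $B=1+2\mu$ works. Indeed, for $\theta=1/B$ we have $\mu(e^\theta-1)\le(1-\theta^2)/2\le1-e^{\theta-1}$, so $\mathbb Ee^{\theta\xi}\le e^{1-\theta}$.

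## 3 Itinerary-based Nesting with Virtual Fares

Under upsell, nesting by actual fares can lose a constant fraction of revenue. Take fares $3,2,1$, capacity $2k$, and $p_{21}=5/6$ as the only upsell. Let $k$ customers request class 2, followed by $k$ who request class 3. Closing only class 2 earns $3.5k$. A nest in fare order either keeps class 2 open for the first $k$ customers and earns at most $3k$, or closes classes 2 and 3 for good and earns at most $2.5k$. We therefore nest in a different order.

Write $\mathbb P_c$ and $\mathbb E_c$ for a path that starts at $c$.

**Lemma 1.** *The classes of an itinerary can be labelled $1,2,\dots$ and given virtual fares $\tilde r_1\ge\tilde r_2\ge\cdots$ such that $r_c=\mathbb E_c\tilde r_M$ for every $c$, where $M$ is the smallest label on the path.*

*Proof.* Labels are assigned greedily. See Appendix A.1. □

We use these labels from now on and call $M$ the customer's *virtual class*. Let $\tilde D_m$ count the customers of virtual class $m$, and let $\tilde\lambda_m=\mathbb E\tilde D_m$. Without upsell, virtual and actual quantities coincide. The fluid bound is
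$$Z(\mathbf K)=\max\Big\{\sum_{i,m}\tilde r_{im}x_{im}:\ \sum_{i\in I_f}\sum_m x_{im}\le K_f\text{ for }f\in F,\ \ 0\le x_{im}\le\tilde\lambda_{im}\Big\}.\tag{1}$$
We always take an optimal solution that sells nothing at nonpositive virtual fares, and write $L_i=\sum_mx_{im}$ for its load on itinerary $i$.

The control consists of $\mathbf y\in\mathcal I(\mathbf K)$ and, for each itinerary, integers $0=\Pi_0\le\Pi_1\le\dots\le\Pi_{|C|}=y$. Let $S_l$ be the number of sales booked so far in classes $l,l+1,\dots$. Class $m$ is open if and only if
$$S_l<y-\Pi_{l-1}\quad\text{for all }l\le m.\tag{2}$$
A sale in class $c$ is booked in a class drawn from the law of $M$ under $\mathbb P_c$. The drawn class is at most $c$, so the limits are respected. Without upsell there is no randomization, and (2) is standard nesting. Let $\mathcal R(\boldsymbol\Pi)$ denote the revenue collected.

If virtual demands $\mathbf d$ arrive from low to high virtual fares, rule (2) yields
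$$S_m=\min\{y-\Pi_{m-1},\,S_{m+1}+d_m\},\qquad R(\boldsymbol\Pi,\mathbf d)=\sum_m\tilde r_m(S_m-S_{m+1}),\tag{3}$$
with $S_{|C|+1}=0$. Put $P(\boldsymbol\Pi)=\sum_i\mathbb E R_i(\boldsymbol\Pi_i,\tilde{\mathbf D}_i)$. Without upsell, this is the objective that the policy of Pun et al. maximizes.

**Proposition 1.** *For all demands, all protection levels and all arrival orders of Section 2,*
$$P(\boldsymbol\Pi)\le\mathbb E\mathcal R(\boldsymbol\Pi)\le v(\mathbf K)\le Z(\mathbf K).$$

*Proof.* Consider any policy and a customer who buys class $c$. Let $M'$ be the smallest label on her path from the purchase onward. By the Markov property, $M'$ has the law of $M$ under $\mathbb P_c$, given the history up to the purchase. By Lemma 1, expected revenue equals the expected sum of $\tilde r_{M'}$ over buyers. Also $\tilde r_{M'}\le\tilde r_M$. The expected numbers of buyers in each virtual class are feasible in (1), which proves $v(\mathbf K)\le Z(\mathbf K)$.

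Under (2), the open classes form an initial segment. A customer therefore buys exactly when her virtual class is open, and then $M'=M$. We may realize the random booking as $M'$. The control then applies (2) to the virtual classes, and its expected revenue equals its expected virtual revenue.

It remains to compare the final counts $S'_m$ in an arbitrary order with the counts $S_m$ in (3). Since $S'_m\le\min\{y-\Pi_{m-1},S'_{m+1}+d_m\}$, induction gives $S'_m\le S_m$.

We claim that $S'_1=S_1$. This is clear if nobody is rejected. Otherwise, let $m$ be the smallest virtual class with a rejection. Some limit $l\le m$ is then reached, and classes $1,\dots,l-1$ are fully served. Thus
$$S'_1=y-\Pi_{l-1}+d_1+\dots+d_{l-1}\ge S_1.$$
Virtual revenue equals $\tilde r_1S'_1-\sum_{m\ge2}(\tilde r_{m-1}-\tilde r_m)S'_m$, so it is at least $R(\boldsymbol\Pi,\mathbf d)$. □

All guarantees below are lower bounds on $P(\boldsymbol\Pi)$ for explicit levels. They therefore also hold for any maximizer of $P$, including the policy of Pun et al.

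## 4 Solution Methodology

We give one construction for $B=1$ and one for general $B$. Neither uses any information about the demands beyond their means and $B$.

Fix an itinerary, and let $1,\dots,n$ be its classes with positive virtual fares. Divide $[0,\Lambda]$, where $\Lambda=\sum_{m\le n}\tilde\lambda_m$, into consecutive intervals $T_n,\dots,T_1$ of lengths $\tilde\lambda_n,\dots,\tilde\lambda_1$. Let $b_m$ be the right end of $T_m$, and put $\rho(t)=\tilde r_m$ on $T_m$. Define $W_t(x)$ for integers $x\ge0$ by $W_\Lambda=0$, $W_t(0)=0$, and
$$-\dot W_t(x)=g_t(x):=(\rho(t)-\Delta_t(x))^+,\qquad\Delta_t(x)=W_t(x)-W_t(x-1)\quad(x\ge1).\tag{4}$$
Set $g_t(0)=0$ and $V(y)=W_0(y)$. This is the dynamic program for a unit-rate Poisson stream with fare $\rho(t)$.

**Algorithm 1 (Poisson levels).**

1. Choose $\mathbf y\in\mathcal I(\mathbf K)$ maximizing $\sum_iV_i(y_i)$, and call the maximum $IP^*(\mathbf K)$.
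2. For each itinerary and $m\le n$, set $\Pi_{m-1}=\#\{1\le x\le y:\Delta_{b_m}(x)\ge\tilde r_m\}$.
3. Set $\Pi_m=y$ for $m\ge n$.

Line 1 is Curry's model for Poisson virtual demands. Line 2 protects the seats whose marginal value is at least the fare. Line 3 closes the remaining classes.

**Lemma 2.** *The marginal value $\Delta_t(x)$ is nonnegative and nonincreasing in $x$ and in $t$. The levels of Algorithm 1 are nested. For $t$ inside $T_m$ and $x\le y$, we have $g_t(x)>0$ if and only if $x>\Pi_{m-1}$.*

*Proof.* See Appendix A.2. □

For general $B$, let $\varepsilon=\sqrt{B/\kappa}<1/20$ and $\ln^+z=\max\{\ln z,0\}$.

**Algorithm 2 (block levels).** For each itinerary with $L_i>0$, do the following. Close the other itineraries.

1. Fill the load $(1-7\varepsilon)L_i$ from the top, so that $x_m=\tilde\lambda_m$ for $m<\hat m$ and $0<x_{\hat m}\le\tilde\lambda_{\hat m}$. Close the classes after $\hat m$.
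2. Let the *level* of class $m\le\hat m$ be the least $j\ge0$ with $x_1+\dots+x_m\le4^jB$.
3. Put the classes $m<\hat m$ of equal level into one block. Make $\hat m$ a block by itself.
4. Give a block of level $j$ and load $\mu$ exactly $\lfloor\mu+h_j\rfloor$ seats, where $h_j=2^jB\ln^+\!\big(e/(2^j\varepsilon)\big)$.
5. Let $y_i$ be the total number of seats. Let $\Pi_{m-1}$ be the number of seats of the blocks above the block of $m$.

Line 1 frees capacity for the safety stocks of Line 4. Line 3 isolates $\hat m$ because its demand may greatly exceed its load.

## 5 Revenue Guarantees

Give each customer of virtual class $m\le n$ an independent uniform mark in $T_m$. Let $N$ be the resulting point set and $N(A)$ its number of points in $A$. Its mean measure is Lebesgue measure on $[0,\Lambda]$. Reading the marks from left to right gives a low-to-high order. Assumption A($B$) enters only through the next lemma.

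**Lemma 3.** *(a) Under A(1), if $f\ge0$ is measurable and $f(u,\cdot)$ does not increase when points are added, then*
$$\mathbb E\sum_{u\in N}f(u,N\setminus u)\ge\int_0^\Lambda\mathbb Ef(u,N)\,du.$$
*(b) Under A($B$), for Borel sets $A'\subseteq A\subseteq[0,\Lambda]$ and $0\le\theta\le1/B$,*
$$\mathbb Ee^{\theta N(A)}\le e^{|A|(e^{\theta B}-1)/B},\qquad\mathbb E[N(A')e^{\theta N(A)}]\le|A'|\,e^{\theta B}\,\mathbb Ee^{\theta N(A)}.\tag{5}$$

*Proof.* The coupling in the assumption survives independent marking. See Appendix A.3. □

### 5.1 Demands with Unit Dispersion

We first show that Poisson demand is the worst case for the Poisson levels.

**Proposition 2.** *Under A(1), the levels of Algorithm 1 satisfy $P(\boldsymbol\Pi)\ge IP^*(\mathbf K)$. Without upsell, $IP^*(\mathbf K)$ is exactly the largest expected revenue that an itinerary-based online policy can guarantee over all arrival orders and all demands that have the given means and satisfy A(1).*

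*Proof.* Fix an itinerary and serve the points of $N$ from left to right. Let $X_t$ be the number of seats left just before $t$. Consider the virtual revenue collected so far plus the value $W_t$ of the remaining seats. Between points, it falls at rate $g_t(X_t)$. By Lemma 2, it jumps by $g_u(X_u)$ at a point $u$, whether or not the point is accepted. Hence
$$R(\boldsymbol\Pi,\tilde{\mathbf D})=V(y)+\sum_{u\in N}g_u(X_u)-\int_0^\Lambda g_t(X_t)\,dt.\tag{6}$$

The value $X_u$ depends only on the points before $u$. Each update $x\mapsto x-\mathbf 1\{x>\Pi_{m-1}\}$ is nondecreasing and at most $x$, so adding points cannot increase $X_u$. By Lemma 2, $g_u$ is nondecreasing. Lemma 3(a) therefore applies to $f(u,N)=g_u(X_u(N))$ and gives $\mathbb ER\ge V(y)$. Summing over itineraries proves the first claim.

For the second claim, take independent Poisson demands that arrive in the order of their marks. Under any online policy, the jump at $u$ is at most $g_u(X_u)$, so (6) holds with "$\le$". For a Poisson process, the sum and the integral have equal expectations. Thus $y_i$ seats earn at most $V_i(y_i)$. Proposition 1 and the first claim show that the bound is attained. □

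Next we compare $V$ with the fluid bound. For $\gamma\in(0,1)$ and $\bar\gamma=1-\gamma$, define $P_0\equiv1$ and
$$\dot P_l=(P_{l-1}-\bar\gamma)^+-(P_l-\bar\gamma)^+,\qquad P_l(0)=0\quad(l\ge1).\tag{7}$$
Let $t_0=0$, and let $t_l=t_l(\gamma)$ be the first time at which $P_l=\bar\gamma$. Define
$$\gamma_k=\sup\{\gamma:t_k(\gamma)\ge k\}.$$
For example, $\gamma_1=1/2$. The constant $\gamma_2\approx0.6148$ solves $3\gamma+\gamma e^{1/\gamma-3}=2$.

**Lemma 4.** *Fix $\gamma\in(0,1)$.*

*(a) If $0\le x_m\le\tilde\lambda_m$ for $m\le n$ and $\sum_mx_m\le t_y$, then $V(y)\ge\gamma\sum_m\tilde r_mx_m$.*

*(b) For $y\ge1$ and $0<\eta\le1$, there is an itinerary without upsell, with total mean demand $t_y+\eta$, such that $V(y)\le\gamma\sum_mr_m\lambda_m$.*

*(c) The increments $t_{l+1}-t_l$ are nondecreasing in $l$.*

*(d) We have $\gamma t_l\ge l-\gamma/\bar\gamma$.*

*Proof.* See Appendix A.4. □

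Part (a) implies
$$V(k)\ge\gamma_k\sum_m\tilde r_mx_m\quad\text{whenever }0\le x_m\le\tilde\lambda_m\text{ and }\sum_mx_m\le k.\tag{8}$$
Apply (8) to one class of mean $k$, and use part (d) and Stirling's bound. This gives
$$\frac1{e\sqrt k}\le\frac{e^{-k}k^k}{k!}\le1-\gamma_k\le\frac1{\sqrt k}.\tag{9}$$
For a single itinerary with $k$ seats, (8) and Proposition 2 already give the ratio $\gamma_k$. On a network, the loads may be small, unequal and fractional. Part (c) handles this.

**Proposition 3.** *Suppose A(1) holds and the network has at least $\kappa$ seats per itinerary, where $\kappa\ge2$ is an integer. Then, in every arrival order of Section 2, the levels of Algorithm 1 satisfy*
$$\mathbb E\mathcal R(\boldsymbol\Pi)\ge\max\Big\{\Big(1-\frac1\kappa\Big)\gamma_\kappa,\ 1-\frac1{\sqrt\kappa}\Big\}\,Z(\mathbf K).$$

*Proof.* By Propositions 1 and 2 and Lemma 4(a), the ratio $\gamma$ follows once we find $\mathbf y\in\mathcal I(\mathbf K)$ with $t_{y_i}(\gamma)\ge L_i$ for all $i$.

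Let $0<\gamma<(1-1/\kappa)\gamma_\kappa$. Since $V$ is concave and $V(0)=0$, we have $V(\kappa-1)\ge(1-1/\kappa)V(\kappa)$. By (8), every itinerary without upsell and with positive total mean at most $\kappa$ has $V(\kappa-1)>\gamma\sum_mr_m\lambda_m$. Lemma 4(b) then forces $t_{\kappa-1}\ge\kappa$.

Put $s=t_{\kappa-1}-t_{\kappa-2}$. Lemma 4(c) gives $s\ge\kappa/(\kappa-1)$ and
$$t_y\ge\kappa+s(y-\kappa+1)\quad\text{for all integers }y\ge0.$$
Set $y_i=\lceil\kappa-1+(L_i-\kappa)/s\rceil$. Then $y_i\ge0$ and $t_{y_i}\ge L_i$. Moreover,
$$\sum_{i\in I_f}y_i\le\Big(1-\frac1s\Big)\kappa|I_f|+\frac1s\sum_{i\in I_f}L_i\le K_f.$$
Letting $\gamma$ increase to $(1-1/\kappa)\gamma_\kappa$ proves the first bound.

For the second bound, take $\gamma=1-\kappa^{-1/2}$ and $y_i=\lceil\gamma L_i+\gamma/\bar\gamma\rceil$. Lemma 4(d) gives $t_{y_i}\ge L_i$. Also $y_i\le\gamma L_i+\sqrt\kappa$, so $\sum_{i\in I_f}y_i\le\gamma K_f+K_f/\sqrt\kappa=K_f$. □

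### 5.2 Correlated Demands

With positive dependence, the comparison in (6) can fail. The block levels still achieve the right order of loss.

**Proposition 4.** *Suppose A($B$) holds and the network has at least $\kappa>400B$ seats per itinerary. Then Algorithm 2 returns a feasible allocation, and in every arrival order of Section 2,*
$$\mathbb E\mathcal R(\boldsymbol\Pi)\ge\big(1-20\sqrt{B/\kappa}\big)\,Z(\mathbf K).$$

For $\kappa\le400B$ the bound is trivial, since all classes can be closed.

*Proof.* The safety stocks total at most $7B/\varepsilon$ per itinerary. The expected overflow of each block is charged to the revenue of the load above it. See Appendix A.5. □

### 5.3 Tightness and Asymptotic Property

The bounds are nearly tight against the optimal online policy, and not only against the fluid bound. In the following instances, even first-come first-served control shows the gap.

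**Proposition 5.** *Let $\kappa$ be a positive integer and $\delta>0$. In each case below, there is a single-flight instance without upsell, with exactly $\kappa$ seats per itinerary, in which every itinerary-based online policy earns at most the stated multiple of the first-come first-served revenue.*

*(a) Assumption A(1) holds, and the multiple is $\gamma_\kappa+\delta$.*

*(b) Assumption A($B$) holds for a given integer $B$ dividing $\kappa$, and the multiple is $1-e^{-1}\sqrt{B/\kappa}+\delta$.*

*Proof.* (a) Choose $\gamma<1$ with $\gamma_\kappa<\gamma<\gamma_\kappa+\delta$. Then $t_\kappa(\gamma)<\kappa$. Take the itinerary of Lemma 4(b) with $y=\kappa$ and $t_\kappa+\eta<\kappa$, and put $z=\sum_mr_m\lambda_m$. Place $q$ copies on one flight with $q\kappa$ seats. Let demands be independent Poisson and arrive in the order of their marks.

By the proof of Proposition 2 and the concavity of $V$, an itinerary-based online policy earns at most $qV(\kappa)\le\gamma qz$. Total demand is below capacity with probability tending to one as $q\to\infty$. So first-come first-served earns $(1-o(1))qz$.

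(b) Let $k=\kappa/B$. Give each of $q$ itineraries one class of fare one, with independent demands $BY$, where $Y$ is Poisson with mean $k$. Here $\xi=B-1$, so A($B$) holds. By concavity, an itinerary-based policy earns at most
$$q\,\mathbb E\min\{BY,\kappa\}=q\kappa\,(1-e^{-k}k^k/k!).$$
First-come first-served earns $(1-o(1))q\kappa$. Now apply (9). □

Finally, the limit theorem needs no dispersion assumption.

**Proposition 6.** *Fix the network, fares and upsell probabilities. Let capacities be $k\mathbf K$. Let the demands $\mathbf D^k$ have mean $k\boldsymbol\lambda\ne\mathbf 0$ and satisfy $\mathbf D^k/k\to\boldsymbol\lambda$ in distribution, with arbitrary dependence. Then levels maximizing $P$ satisfy $\mathbb E\mathcal R/v(k\mathbf K)\to1$, for any arrival orders of Section 2.*

*Proof.* Given $\mathbf D^k$, the variance of each $\tilde D^k_{im}$ is at most the total demand. Hence $\tilde{\mathbf D}^k/k\to\tilde{\boldsymbol\lambda}$ in probability. Let $\mathbf x$ solve (1) for $k=1$, and take $\Pi_{im}-\Pi_{i,m-1}=\lfloor kx_{im}\rfloor$. Classes with nonpositive virtual fares are closed. By (3), every other class sells at least $\min\{\tilde D^k_{im},\lfloor kx_{im}\rfloor\}$. Bounded convergence gives $P(\boldsymbol\Pi)\ge kZ(\mathbf K)-o(k)$. The fluid bound of the scaled problem is $kZ(\mathbf K)$, so Proposition 1 completes the proof. □

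## 6 Conclusion

Under Markovian upsell and dispersion at most $B$, the worst-case relative loss of static itinerary-based nesting has order $\sqrt{B/\kappa}$, whatever the network, the fares and the admissible arrival order. For $B=1$, the worst-case ratio is within $1/\kappa$ of $\gamma_\kappa$, and Poisson protection levels achieve it to this accuracy.

Three questions are left open. 1) Can the factor $1-1/\kappa$ in Proposition 3 be removed? 2) What is the best constant in Proposition 4? We have not optimized the value 20. 3) Do similar bounds hold for deferred upsell, or for upsell across itineraries? Our proofs cover neither.

## 7 Appendices

## A Proofs

### A.1 Lemma 1

Suppose labels $1,\dots,m-1$ have been assigned. For an unlabelled class $c$, the event $\{M<m\}$ and the value of $M$ on it are already determined. Also $\mathbb P_c[M\ge m]>0$, since the customer may leave at once. Give label $m$ to a class maximizing
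$$\frac{r_c-\mathbb E_c[\tilde r_M;\,M<m]}{\mathbb P_c[M\ge m]},$$
and let $\tilde r_m$ be the maximum. A path starting at $m$ has $M\le m$, so $r_m=\mathbb E_m\tilde r_M$.

Class $m+1$ was a candidate at step $m$. Therefore
$$\mathbb E_{m+1}\tilde r_M=r_{m+1}\le\mathbb E_{m+1}[\tilde r_M;\,M<m]+\tilde r_m\,\mathbb P_{m+1}[M\ge m].$$
This reduces to $(\tilde r_{m+1}-\tilde r_m)\,\mathbb P_{m+1}[M=m+1]\le0$, and the probability is positive. □

### A.2 Lemma 2

We use an elementary fact. Let each $\phi_t$ be nondecreasing and 1-Lipschitz. Let $z_0$ be constant, and let $\dot z_l=\phi_t(z_{l-1})-\phi_t(z_l)$ with $z_0(0)\ge z_1(0)\ge\cdots$. Then
$$0\le\dot z_l\le z_{l-1}-z_l\quad\text{almost everywhere}.\tag{10}$$
Indeed, suppose inductively that $\dot z_{l-1}\ge0$. Wherever $z_{l-1}-z_l$ is negative, its derivative is nonnegative. So it never becomes negative, and (10) follows.

In reversed time, the $\Delta_t(x)$ form such a system, with $\phi_t(z)=-(\rho(t)-z)^+$ and $z_0=\tilde r_1$. This proves the monotonicity claims. Since $b_{m+1}\le b_m$ and $\tilde r_{m+1}\le\tilde r_m$, the levels are nested. Since $\Delta_\Lambda=0$, we have $\Pi_0=0$.

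If $1\le x\le\Pi_{m-1}$, then $\Delta_t(x)\ge\Delta_{b_m}(x)\ge\tilde r_m$ on $T_m$. If $x>\Pi_{m-1}$, then $\Delta_{b_m}(x)<\tilde r_m$. Backward through $T_m$, the value $\Delta_t(x)$ grows at rate at most $(\tilde r_m-\Delta_t(x))^+$, so it stays below $\tilde r_m$. □

### A.3 Lemma 3

A customer's mark depends on her path and on an independent uniform variable. Given the first requests, marks are therefore independent. Let $Q_c$ be the law of the mark for first request $c$, restricted to $[0,\Lambda]$. Then $\sum_c\lambda_cQ_c$ is Lebesgue measure.

Let $N^{(c)}$ be obtained by marking $\mathbf D^{(c)}$. Conditioning on $\mathbf D$ and using the definition of $\mathbf D^{(c)}$ gives
$$\mathbb E\sum_{u\in N}f(u,N\setminus u)=\sum_c\lambda_c\int\mathbb Ef(u,N^{(c)})\,Q_c(du).\tag{11}$$
Take the coupling of A($B$), and let $\min\{D_l,D^{(c)}_l\}$ customers of each class $l$ share their marks. Then $N^{(c)}$ has at most $\xi$ points outside $N$. Given $\mathbf D$, the set $N$ is independent of $\xi$. By Jensen's inequality, $\mathbb E[e^{\theta(1+\xi)}\mid N]\le e^{\theta B}$ for $0\le\theta\le1/B$.

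If $B=1$, then $N^{(c)}\subseteq N$, and (a) follows from (11).

For (b), let $Y=\min\{N(A),a\}$ for a constant $a$. Apply (11) to $f(u,N')=\mathbf 1_{A'}(u)\,e^{\theta\min\{1+N'(A),\,a\}}$. Since $\min\{1+N^{(c)}(A),a\}\le Y+1+\xi$, we get
$$\mathbb E[N(A')e^{\theta Y}]\le|A'|\,e^{\theta B}\,\mathbb Ee^{\theta Y}.$$
With $A'=A$, this yields $\frac{d}{d\theta}\ln\mathbb Ee^{\theta Y}\le|A|e^{\theta B}$. Integrate and let $a\to\infty$ to obtain both parts of (5). □

### A.4 Lemma 4

By (10), $0\le\dot P_l\le P_{l-1}-P_l$. By induction on $l$, each $P_l$ increases to one, so each $t_l$ is finite. Also $P_{l+1}=0$ on $[0,t_l]$, so $t_l<t_{l+1}$. For $l\ge1$ we have $\dot P_l(t_l)=P_{l-1}(t_l)-\bar\gamma>0$, so $P_l>\bar\gamma$ after $t_l$. Summing (7) gives
$$\sum_{l=1}^y\dot P_l=\gamma\quad\text{on }[0,t_y].\tag{12}$$

**(a)** Choose a set $A$ consisting of a subinterval of length $x_m$ of each $T_m$. Put $\sigma(t)=|A\cap[0,t]|\le t_y$. With each $P_l$ evaluated at $\sigma(t)$, define
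$$\Psi(t)=\sum_{l=1}^y(P_{l-1}-P_l)\,W_t(y-l+1)=W_t(y)-\sum_{l=1}^yP_l\,\Delta_t(y-l+1).$$
We have $0\le\dot\sigma\dot P_l\le P_{l-1}-P_l$, and $g_t\ge\max\{0,\rho-\Delta_t\}$. Together with (12), this gives
$$-\dot\Psi=\sum_{l=1}^y\Big[(P_{l-1}-P_l)\,g_t(y-l+1)+\dot\sigma\dot P_l\,\Delta_t(y-l+1)\Big]\ge\gamma\rho\dot\sigma.\tag{13}$$
Since $\Psi(0)=V(y)$ and $\Psi(\Lambda)=0$, integration proves (a).

**(b)** Solve (4) backward on $[0,t_y]$ from the terminal values $\bar W_{t_y}(x)=1$ for $x\ge1$. Choose the fares along the way: on $(t_{l-1},t_l]$, use the constant fare
$$\rho_l=\bar\Delta_{t_l}(y-l+1),\qquad l=y,\dots,1.$$
Then $\rho_y=1$, and (10) applies with $z_0=1$.

On the $l$-th interval, $\bar g_t(x)=0$ for $x\le y-l+1$. So $\bar\Delta_t(y-l+1)$ stays equal to $\rho_l$. For $l\ge2$, the value $\bar\Delta_t(y-l+2)$ is at most $\rho_l$ and grows backward at rate $\rho_l-\bar\Delta_t(y-l+2)$. Hence $0<\rho_{l-1}\le\rho_l$.

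With $\sigma(t)=t$, inequality (13) is an equality on this interval. We check this for each index $l'$ of the sum:

- For $l'<l$, we have $\dot P_{l'}=P_{l'-1}-P_{l'}$ and $\bar g=\rho_l-\bar\Delta$.
- For $l'=l$, we have $\bar g=0=\rho_l-\bar\Delta$.
- For $l'>l$, we have $\dot P_{l'}=0$ and $\bar g=0$.

Also $\Psi(t_y)=1-P_y(t_y)=\gamma$. Thus
$$\bar W_0(y)=\gamma\Big(1+\sum_l\rho_l(t_l-t_{l-1})\Big).$$

Take $y$ classes with fares $\rho_l$ and means $t_l-t_{l-1}$. Add a top class with fare $1/\eta$ and mean $\eta$. The top class earns at most one in expectation, and nothing if no seat is left. The optimal value of the Poisson control problem is monotone in its terminal reward. So $V(y)\le\bar W_0(y)=\gamma\sum_mr_m\lambda_m$.

**(c)** Let $G_l(t)=\int_0^t(P_l-\bar\gamma)^+$. It vanishes on $[0,t_l]$ and then increases strictly to infinity. Let $H_l(w)>0$ be its slope when its value is $w>0$. By (7), $P_{l+1}=G_l-G_{l+1}$. So $t_{l+1}$ is the time at which $G_l$ reaches $\bar\gamma$, and
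$$t_{l+1}-t_l=\int_0^{\bar\gamma}\frac{dw}{H_l(w)}.$$
It suffices to show $H_{l+1}\le H_l$. We have $H_1\le\gamma=H_0$.

Write $G_{l+1}=\varphi_l(G_l)$. On $[\bar\gamma,\infty)$, the function $\varphi_l$ increases strictly from zero and solves
$$\varphi_l'(w)=\frac{(w-\varphi_l(w)-\bar\gamma)^+}{H_l(w)}.$$
If $H_l\le H_{l-1}$, comparison of these scalar differential equations gives $\varphi_l\ge\varphi_{l-1}$. Hence, for $z>0$,
$$H_{l+1}(z)=\varphi_l^{-1}(z)-z-\bar\gamma\le\varphi_{l-1}^{-1}(z)-z-\bar\gamma=H_l(z).$$
Induction completes the proof.

**(d)** Put $q_l=1-P_l$ and $a_l=\min\{\gamma,q_l\}$, so that $\dot q_l=a_{l-1}-a_l$. We claim that $a_{l-1}\le\gamma q_l$ at all times. This holds for $l=1$ because $a_0=0$.

Assume the claim for $l$. Up to time $t_l$, we have $a_l=\gamma$ and $q_{l+1}=1$. After $t_l$, we have $a_l=q_l$. The function $w=\gamma q_{l+1}-q_l$ satisfies $w(t_l)=0$ and
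$$\dot w=\gamma(q_l-a_{l+1})-(a_{l-1}-q_l)\ge\gamma(q_l-q_{l+1})-(\gamma q_l-q_l)=-w.$$
So $w\ge0$, which proves the claim for $l+1$.

At time $t_l$, we have $q_l=\gamma$ and $a_m=q_m$ for $m\le l$. The claim then gives $q_m\le\gamma^{l-m+1}$. By (12),
$$l-\gamma t_l=\sum_{m=1}^lq_m(t_l)\le\gamma/\bar\gamma.\qquad\square$$

### A.5 Proposition 4

*Feasibility.* With $a=e/\varepsilon$,
$$\sum_{j\ge0}h_j=B\int_0^a\frac1u\sum_{j\ge0:\,2^j\le u}2^j\,du\le2Ba,\qquad\max_jh_j\le Ba/e.$$
Each level has at most one block other than $\{\hat m\}$. Hence
$$y_i\le(1-7\varepsilon)L_i+(2e+1)B/\varepsilon\le(1-7\varepsilon)L_i+7B/\varepsilon.$$
Since $B|I_f|\le\varepsilon^2K_f$, summing over $I_f$ gives at most $K_f$.

*Reduction to blocks.* Fix an itinerary, and let $Z'=\sum_m\tilde r_mx_m$ for the loads in Line 1 of Algorithm 2. Filling from the top is optimal for a given load. So $Z'$ is at least $1-7\varepsilon$ times this itinerary's share of $Z(\mathbf K)$. We show that $\mathbb ER\ge(1-13\varepsilon)Z'$.

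Consider a block with load $\mu$ and $s=\lfloor\mu+h_j\rfloor$ seats. Let $Y=N(A)$, where $A$ is the union of its intervals $T_m$. For the block $\{\hat m\}$, take instead a subinterval of $T_{\hat m}$ of length $x_{\hat m}$. In both cases $|A|=\mu$.

In the low-to-high order, every block finds at least its own $s$ seats available. A block other than $\{\hat m\}$ therefore rejects at most $(Y-s)^+$ customers. The block $\{\hat m\}$ sells at least $Y-(Y-s)^+$ seats. It suffices to bound the value of these overflows.

*Level zero.* Here $\mu\le B$. Let $Y_m$ be the part of $Y$ in class $m$. By (5) with $\theta=1/B$, and since $s+1\ge\mu+h_0$,
$$\mathbb E[Y_m\mathbf 1\{Y>s\}]\le x_m\exp\Big(1+\frac{(e-1)\mu-(\mu+h_0)}{B}\Big)\le e^{e-2}\varepsilon x_m\le3\varepsilon x_m.$$
The blocks of level zero thus lose at most $3\varepsilon Z'$ in total.

*Level $j\ge1$.* Here $\mu\le4^jB$. Put $\theta=1/(2^jB)$. By (5) and the inequality $e^z-1-z\le z^2$ on $[0,1]$, we have $\mathbb Ee^{\theta(Y-\mu)}\le e^{\mu B\theta^2}\le e$. Now use $z^+\le e^{\theta z}/(e\theta)$, $s\ge\mu+h_j-1$ and $\theta\le1$. This gives
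$$\mathbb E(Y-s)^+\le\theta^{-1}e^{1-\theta h_j}\le\varepsilon4^jB.$$

Let $\bar r(u)$ be the virtual fare of the class that contains the $u$-th unit of load, counted from the top. This function is nonincreasing and has integral $Z'$. Every class of level $j$ has cumulative load above $4^{j-1}B$, so its fare is at most $\bar r(4^{j-1}B)$. The block therefore loses at most
$$\varepsilon\,4^jB\,\bar r(4^{j-1}B)\le\varepsilon\min\Big\{4Z',\ \frac{16}3\int_{4^{j-2}B}^{4^{j-1}B}\bar r(u)\,du\Big\}.$$
Use the first bound for $\{\hat m\}$. Use the second for the other blocks, whose ranges of integration are disjoint.

The total loss is at most $(3+4+16/3)\varepsilon Z'\le13\varepsilon Z'$. Summing over itineraries gives
$$P(\boldsymbol\Pi)\ge(1-13\varepsilon)(1-7\varepsilon)Z(\mathbf K)\ge(1-20\varepsilon)Z(\mathbf K).$$
Proposition 1 completes the proof. □
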